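# Sharp Analysis of the Gain from Operator-inconsistency in Graph Neural Networks from Markov Chains Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-smoothing limits the useful depth of a graph neural network (GNN). Zhao, Wang, Han and Guo proposed that operator-inconsistent networks, whose message passing operator changes between layers, resist it better than operator-consistent ones. In this work, we determine how large this advantage can be. Both types choose from the same operators: those whose weights within a neighborhood differ by a factor of at most $K$. Let $T_{\rm con}$ and $T_{\rm inc}$ be the largest over-smoothing depths of the two types on a graph with $N$ nodes and maximum degree $\Delta$. On the one hand, $T_{\rm inc}\le(4K^2N^3T_{\rm con})^{1+\log_K\Delta}$ on every graph. On the other hand, for every fixed $K>1$ we construct graphs showing that this exponent is asymptotically optimal, including its leading constant. In particular, there are graphs on which every fixed operator over-smooths within polynomially many layers, while a periodic sequence of reversible attention operators lasts for $N^{\log N}$ layers. This quasi-polynomial separation is the largest possible. Finally, sequences of bounded period gain only a polynomial factor.

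## 1 Introduction

A message passing layer replaces the feature of each node by an average over its neighbors. When many layers are stacked, the features become indistinguishable. This is the over-smoothing problem [1]. Zhao et al. [2] studied it through Markov chains and divided GNNs into two classes. An *operator-consistent* network repeats one operator, and an *operator-inconsistent* network, such as the graph attention network (GAT) [3], may change it in every layer. They showed that the first class converges exponentially fast, and argued that the second class can escape because its chain need not have a limiting distribution.

If over-smoothing is measured by the agreement of node features and the attention scores are bounded, both classes eventually over-smooth [4]. The advantage proposed in [2] then becomes a quantitative question. *How much longer can a network last by changing its operator than by choosing the best fixed operator?*

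First, two elementary estimates in terms of the diameter limit the gain. Up to polynomial factors, changing the operator can at most raise the depth to the power $1+\log_K\Delta$.

Next, we prove our main result, that both estimates can be nearly attained on the same graph. The example is a cylinder of one-way valves. A traveling wave of attention carries two groups of walkers around it and keeps them apart. The main difficulty is to show that no fixed operator, reversible or not, does nearly as well.

Finally, we show that alternating among operators with a bounded period cannot give a superpolynomial gain.

**Contribution.** We obtain the following results.

- We bound the gain from operator-inconsistency on every graph (Section 4.1).
- We construct graphs of degree at most $3W$ on which fixed operators last about $K^r$ layers and changing operators last about $W^r$ layers (Section 4.2).
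- We deduce that the optimal exponent is $(1+o(1))\log_K\Delta$, both for depths and for asymptotic rates (Section 4.3).
- We prove that a superpolynomial gain requires an unbounded period (Section 4.4).

**Notation.** Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph with $N\ge2$ nodes, diameter $D$, and a self-loop at every node. The neighborhood $\mathcal N(u)$ contains $u$, and $\Delta=\max_u|\mathcal N(u)|$. The number $K>1$ is fixed, and $d=1/(K\Delta)$. We write $P(u,S)=\sum_{v\in S}P(u,v)$. Probability and expectation are $\mathbf P$ and $\mathbf E$, and $\log$ is the natural logarithm.

## 2 Preliminaries

This section describes the model, the closest earlier work, and two classical results.

### 2.1 Graph Neural Networks

**Message passing.** As in [2], we omit activations and feature transformations and study
$$H^{(l)}=P^{(l)}H^{(l-1)}.$$

**Attention operators.** Let $\mathcal P$ be the set of stochastic matrices of the form
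$$P(u,v)=\frac{\exp\phi(u,v)}{\sum_{z\in\mathcal N(u)}\exp\phi(u,z)}\quad\text{for }v\in\mathcal N(u),$$
with $P(u,v)=0$ otherwise, where $|\phi(u,v)-\phi(u,v')|\le\log K$ for all $v,v'\in\mathcal N(u)$. For nonempty $S,S'\subseteq\mathcal N(u)$ we have
$$P(u,S)\le K\frac{|S|}{|S'|}P(u,S').\tag{1}$$
In particular, every nonzero entry of $P$ is at least $d$.

We call $P$ *key-only* if $\phi(u,v)=\psi(v)$. Such an operator is reversible, with edge weights $e^{\psi(u)+\psi(v)}$. It has the form of a GAT operator in which the query half of the attention vector is zero.

### 2.2 Over-smoothing

**Rates for attention.** Wu et al. [4] bound the over-smoothing rate of attention by a joint spectral radius, prove that it is less than one, and compare it with the rate of graph convolution. Ofir and Morse [5] study this quantity for general sets of stochastic matrices. We compare it with the best single matrix of the same set.

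**Independent rows.** The rows of a matrix in $\mathcal P$ can be chosen independently. For such families of nonnegative matrices, Blondel and Nesterov [6] proved that the joint spectral radius is attained by one matrix. Switching therefore cannot lower the asymptotic rate of escape from a fixed set of nodes. Our results measure how badly the analogous statement fails for the rate of agreement.

**Slow inhomogeneous chains.** Answering a question of Saloff-Coste and Zúñiga [7], Huang [8] constructed nearly uniform kernels on a path whose product needs exponential time to forget its starting point. This is the closest earlier example. It does not separate our two classes, since on a path a fixed member of $\mathcal P$ is already exponentially slow. The exponential example in [9] changes the edge set itself.

**Biased walks.** Time-dependent biases are used in [10, 11] to reduce cover times. The two-well weighting in the proof of Theorem 5 is adapted from Olesker-Taylor, Sauerwald and Sylvester [11]. The idea of transporting a walker with asymmetric profiles and traveling potentials comes from Brownian ratchets [12].

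### 2.3 Results in Markov Chains

The Dobrushin coefficient of a stochastic matrix $Q$ is
$$C(Q)=\max_{u,v}\|Q(u,\cdot)-Q(v,\cdot)\|_{TV}.$$

**Lemma 1 (Dobrushin; see [13]).** *The number $C(Q)$ is the $\ell^1$ operator norm of $Q$ on row vectors with sum zero. In particular, it is submultiplicative. Moreover, $C(Q)=1-\min_{u,v}\sum_z\min\{Q(u,z),Q(v,z)\}$.*

**Lemma 2 (Dmitriev–Dynkin [14]).** *Every eigenvalue $\lambda$ of an $N\times N$ stochastic matrix satisfies $1-\operatorname{Re}\lambda\ge|1-\lambda|\sin(\pi/N)$.*

## 3 Connection between depth and Markov chains

For an input feature in $[0,1]^{\mathcal V}$, the largest possible difference between two nodes after $l$ layers is exactly $C(P^{(l)}\cdots P^{(1)})$. This quantity is nonincreasing in $l$.

**Definition 3 (over-smoothing depth).** The *depth* of a sequence $(P^{(l)})$ is the least $l$ with $C(P^{(l)}\cdots P^{(1)})\le1/2$. We write $T(Q)$ for the depth of the constant sequence $Q$. Let $T_{\rm con}=\max_{P\in\mathcal P}T(P)$, and let $T_{\rm inc}$ be the maximum depth of a sequence in $\mathcal P$.

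Let $\lambda_*(Q)$ be the spectral radius of $Q$ on row vectors with sum zero. The asymptotic rates of the two classes are
$$\gamma_{\rm con}=1-\sup_{P\in\mathcal P}\lambda_*(P),\qquad
\gamma_{\rm inc}=1-\lim_{l\to\infty}\ \sup_{P^{(1)},\dots,P^{(l)}\in\mathcal P}C(P^{(l)}\cdots P^{(1)})^{1/l}.$$
The limit is the joint spectral radius of $\mathcal P$ on the same subspace.

The next proposition lets us bound a depth by excluding almost invariant features. A bound similar to part (1) is due to Jerison [15].

**Proposition 4.** *Let $Q$ be an irreducible $N\times N$ stochastic matrix whose diagonal entries are at least $d_0>0$.*

1. *We have $\dfrac1{2(1-\lambda_*(Q))}\le T(Q)\le\dfrac{2N\log(4N)}{1-\lambda_*(Q)}$.*
2. *If $\|Qf-f\|_\infty\ge\eta>0$ for every $f$ with $\min f=0$ and $\max f=1$, then $T(Q)\le N^2\log(4N)/(d_0\eta)$.*

All proofs are in the Appendix.

## 4 Markov analysis of the gain from operator-inconsistency

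### 4.1 Limit of the gain

**Theorem 5.** *Let $\rho=\lceil D/2\rceil$. On every graph,*
$$\frac{K^{\rho-2}}{4N\Delta}\le T_{\rm con}\le T_{\rm inc}\le N(K\Delta)^\rho,$$
*and the first inequality is witnessed by a key-only operator. Consequently,*
$$T_{\rm inc}\le\left(4K^2N^3\,T_{\rm con}\right)^{1+\log_K\Delta}.$$

Intuitively, a fixed operator can always charge a walker a factor $K$ for each edge it crosses, and no sequence can charge more than $K\Delta$.

### 4.2 The ratchet graph

Our main theorem shows that one graph can exhibit both costs.

**Theorem 6.** *For every $K>1$ and $\varepsilon\in(0,1)$ there is a constant $c_0$ with the following property. For all integers $W,r\ge c_0$ there is a graph with $\Delta\le3W$ and $W\le N\le c_0r^2W\log^2W$ such that*

1. *every $P\in\mathcal P$ satisfies $T(P)\le W^{c_0}K^{(1+\varepsilon)r}$;*
2. *some sequence of key-only operators in $\mathcal P$, with period at most $c_0r\log W$, has depth at least $W^{(1-\varepsilon)r}$.*

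**Construction.** The Appendix fixes an integer $M$ and a small $\chi>0$, depending only on $K$ and $\varepsilon$. Put
$$\mu=K^{1/4},\qquad n=2\lceil 2\chi^{-1}\log_\mu W\rceil,\qquad m=4\lceil\chi r\rceil+20,\qquad R=r+n.$$
The graph consists of disjoint cliques. To *link* two cliques means to add all edges between them.

- For $0\le j\le R$ and $i\in\mathbb Z_m$, there is a clique $(j,i)$ of size $M$. We call it the *hub* at level $j$ in column $i$.
- There are *direct links* between $(j,i)$ and $(j+1,i)$ for $j<R$, and between $(R,i)$ and $(R,i+1)$.
- For each hub $x=(j,i)$ with $j<R$, put $x^\to=(\max\{j-1,0\},i+1)$. The *valve* of $x$ consists of new cliques $x_1,\dots,x_{n-1}$. We link consecutive members of $x,x_1,\dots,x_{n-1},x^\to$. The size of $x_k$ is $w_k$, where $w_1=W$ and $w_{k+1}=\lceil w_k/\mu\rceil$.

A valve is wide at its entrance and narrows gently, so attention can drive a walker through it in $O(\log W)$ steps. In contrast, a walker below the top row takes a direct link with probability only $O(1/W)$ per step. Each passage through a valve undoes one upward step. A sequence that keeps two groups circulating on opposite sides of the cylinder therefore charges almost $W$ per level.

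A fixed operator can also use the valves, but each use moves the walker to the next column. Either the walker is carried around to the other group, or it climbs to the top at a cost of about $K$ per level. Lemma 9 makes this alternative precise.

### 4.3 Conclusion for general graphs

Let $\alpha_K(\Delta)$ be the infimum of all $\alpha$ for which there is a constant $c$ such that $T_{\rm inc}\le N^cT_{\rm con}^{\alpha}$ on every graph of maximum degree at most $\Delta$.

**Corollary 7.** *Fix $K>1$.*

1. *As $\Delta\to\infty$,*
$$(1-o(1))\log_K\Delta\le\alpha_K(\Delta)\le1+\log_K\Delta.$$
2. *Every family of graphs with $T_{\rm con}\le N^{O(1)}$ has $T_{\rm inc}\le N^{O(\log N)}$. There is an infinite family with $T_{\rm con}\le N^{O(1)}$ and $T_{\rm inc}\ge N^{\log N}$, witnessed by a sequence of period $O(\log^2N)$.*

*Both statements also hold with $1/\gamma_{\rm con}$ and $1/\gamma_{\rm inc}$ in place of $T_{\rm con}$ and $T_{\rm inc}$.*

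The lower bounds in Theorems 5 and 6 use only key-only operators, while the upper bounds cover all of $\mathcal P$. Hence Corollary 7 remains true for every subfamily of $\mathcal P$ that contains its key-only operators. Examples are the reversible operators and those with scores $\operatorname{LeakyReLU}(s_u+t_v)$.

### 4.4 Necessary condition on the period

**Theorem 8.** *On every graph, a sequence in $\mathcal P$ with period $q$ has depth at most*
$$8qN^2\log(4N)\,(K\Delta)^{2q}\,T_{\rm con}.$$

Thus a bounded period gives only a polynomial gain, and the separation in Corollary 7(2) requires period $\Omega(\log N)$.

## 5 Conclusion and Discussion

With bounded attention, the advantage of operator-inconsistency proposed in [2] is real and has a sharp limit. Its exponent is asymptotically $\log_K\Delta$. It can turn a polynomial depth into a quasi-polynomial one, but never into an exponential one.

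These are worst-case results about the linear message passing step. The scores in our example are prescribed functions of the node and the layer, as positional inputs could supply. We do not claim that training finds them. The exact value of $\alpha_K(\Delta)$ for fixed $\Delta$ remains open. So does the smallest period in Corollary 7(2), whose order lies between $\log N$ and $\log^2N$.

## Appendix

### Proofs

**Proof of Proposition 4.** (1) Write $\lambda_*=\lambda_*(Q)$ and $T=T(Q)$. By Lemma 1, $\lambda_*^T\le1/2$. Hence $1-\lambda_*\ge1-2^{-1/T}\ge1/(2T)$.

For the upper bound, let $t=\lceil\log(4N)/(1-\lambda_*)\rceil$, and let $X$ be the action of $Q^t$ on row vectors with sum zero. Its $N-1$ eigenvalues have modulus at most $1/(4N)$. The absolute values of the nonleading coefficients of its characteristic polynomial therefore sum to at most $(1+1/(4N))^{N-1}-1<1/2$. All powers of $X$ have norm at most one, so the Cayley–Hamilton theorem gives $C(Q^{t(N-1)})<1/2$.

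(2) Let $Q\varphi=\lambda\varphi$ with $\lambda\ne1$. Scale $\varphi$ so that $\|\varphi\|_\infty=1$ and one entry equals $1$. Its stationary mean is zero, so $\max\operatorname{Re}\varphi-\min\operatorname{Re}\varphi\ge1$. Rescaling $\operatorname{Re}\varphi$ affinely to have minimum $0$ and maximum $1$ shows that $|1-\lambda|\ge\eta$.

Gershgorin's theorem gives $|\lambda-d_0|\le1-d_0$, which rearranges to $1-|\lambda|^2\ge2d_0(1-\operatorname{Re}\lambda)$. By Lemma 2,
$$1-|\lambda|\ge d_0(1-\operatorname{Re}\lambda)\ge2d_0\eta/N.$$
Now apply (1). $\square$

**Proof of Theorem 5.** Any two nodes have a common node within distance $\rho$ of both. Using self-loops, each reaches it in exactly $\rho$ steps with probability at least $d^\rho$. By Lemma 1, every product of $\rho$ operators has coefficient at most $1-d^\rho$. Since $2\rho\le N$, we get $T_{\rm inc}\le\rho\lceil d^{-\rho}\rceil\le Nd^{-\rho}$.

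For the lower bound, take $u,v$ at distance $D$. Let $P\in\mathcal P$ be the key-only operator with
$$\psi(x)=-\tfrac12(\log K)\operatorname{dist}(x,\{u,v\}).$$
It is reversible with respect to $\omega(x)=\sum_{y\in\mathcal N(x)}e^{\psi(x)+\psi(y)}$, and $\omega(u)\ge1$. A node $y$ at distance $\rho$ from $u$ is at distance at least $\rho-1$ from $v$. Hence, for every $t$,
$$P^t(u,y)\le\omega(y)/\omega(u)\le\Delta K^{2-\rho}.$$
The walk from $u$ thus leaves the ball of radius $\rho-1$ around $u$ by time $t$ with probability at most $tN\Delta K^{2-\rho}$. The same holds for $v$, and the two balls are disjoint. So $C(P^t)>1/2$ whenever $t<K^{\rho-2}/(4N\Delta)$.

The last assertion follows from $(K\Delta)^\rho=(K^\rho)^{1+\log_K\Delta}$ and $\Delta\le N$. $\square$

**Setup for Theorem 6.** Define
$$\Lambda=K^{1+\varepsilon/4},\quad \delta=\min\Big\{1,\frac{(\Lambda-1)(\Lambda-K)}{2\Lambda}\Big\},\quad w=1+\frac{\mu}{\mu-1},\quad M=\Big\lceil\frac{2Kw}\delta\Big\rceil,$$
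$$A=2K+2,\qquad \kappa=\max\Big\{1,\frac A{\Lambda-1}\Big\},\qquad B=A\kappa^2\Lambda^3,\qquad p_0=\frac1{3K^2}.$$
Choose $0<\chi\le\varepsilon/10$ with $B^{2\sqrt{5\chi}}\le K^{\varepsilon/4}$. Below, $W$ and $r$ are sufficiently large, and all thresholds and implied constants depend only on $K$ and $\varepsilon$. In particular, $W\ge4M$ and $m\le5\chi r$.

The sizes $w_k$ are nonincreasing, and
$$w_k\le\mu w_{k+1},\qquad w_k\le W\mu^{1-k}+\mu/(\mu-1).$$
Hence $w_{n-1}\le w_{n-2}\le w\le M/2$. At most two valves end at any hub, so hub nodes have degree at most $2W$. The bounds on $\Delta$ and $N$ follow, since $N\le(R+1)mnW$ and $n=O(\log W)$.

For a hub $x=(j,i)$, give the nodes of $x$ and of its valve the level $\operatorname{lev}=j$. Give the nodes of $x$ the position $\operatorname{pos}=in\in\mathbb Z_{mn}$, and those of $x_k$ the position $in+k$. Along every edge, level and position each change by at most one, except on the links between top hubs.

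For a node $u$ of level less than $R$, let $\deg_\pm(u)$ count its neighbors at position $\operatorname{pos}(u)\pm1$. Inspection of the clique sizes gives
$$\deg_+(u)\ge\frac{|\mathcal N(u)|}{3\mu^2},\qquad \deg_-(u)\le\mu^2\deg_+(u),\tag{2}$$
and
$$\deg_+(u)\le\deg_-(u)\quad\text{if }u\in x_k,\ 2\le k\le n-2.\tag{3}$$
By (1) and (2), a step from such a node $u$ increases the position with probability at least $p_0$, under every $P\in\mathcal P$.

Call a positive function $a$ on the hubs *admissible* if, for every hub $x$, there are numbers $\beta_y\in[1,K]$ and $\beta_\to\ge0$ such that
$$\sum_y\beta_y\big(a(y)-a(x)\big)+\beta_\to\big(a(x^\to)-a(x)\big)\le\delta a(x).\tag{4}$$
The sum runs over the hubs directly linked to $x$. The term with $x^\to$ is absent at level $R$. No upper bound is imposed on $\beta_\to$.

**Lemma 9.** *If $a$ and $b$ are admissible, $\min a\le1$ and $\min b\le1$, then some hub $z$ satisfies*
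$$\max\{a(z),b(z)\}\le K^{(1+\varepsilon/2)R}.$$

**Proof.** Say that $a$ *slides* at $x$ if $x$ has level less than $R$ and $a(x^\to)<a(x)$. Let $a_j$ be the minimum of $a$ on level $j$. We first establish four facts. The first three apply equally to $b$.

*(i) If $a$ does not slide at $x$, then $a(y)\le Aa(x)$ for every $y$ directly linked to $x$.*

The last term on the left of (4) is nonnegative or absent. There are at most two other direct links, and each contributes at least $-Ka(x)$. Hence $a(y)-a(x)\le(2K+\delta)a(x)$.

*(ii) If $j\le j'$, then $a_j\le\Lambda^{j'-j}a_{j'}$.*

Let $x$ minimize $a(x)\Lambda^{\operatorname{lev}(x)}$ among hubs of level at least $j$. It suffices to show that $x$ has level $j$. Suppose its level is larger. The hub below $x$ has value at least $\Lambda a(x)$. The hub above, if present, has value at least $a(x)/\Lambda$. All other hubs in (4) have value at least $a(x)$. The left side of (4) is then at least
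$$\big[(\Lambda-1)-K(1-1/\Lambda)\big]a(x)\ge2\delta a(x),$$
a contradiction.

*(iii) Let $z_0,\dots,z_k$ be consecutive hubs going up a column. If $a$ slides at none of $z_0,\dots,z_{k-1}$, then $a(z_k)\le\kappa\Lambda^ka(z_0)$.*

Normalize $a(z_0)=1$ and put $e_t=a(z_{t+1})-a(z_t)$. We show by induction that $a(z_t)\le\kappa\Lambda^t$ and, for $t<k$, that $e_t\le\kappa\Lambda^t(\Lambda-1)$. The case $t=0$ follows from (i). The two bounds at $t-1$ add up to the first bound at $t$. For $1\le t<k$, inequality (4) at $z_t$ then gives
$$e_t\le K\max\{e_{t-1},0\}+\delta a(z_t)\le\kappa\Lambda^{t-1}\big[K(\Lambda-1)+\delta\Lambda\big]\le\kappa\Lambda^t(\Lambda-1).$$

*(iv) If $x$ and $y$ lie in one column and their levels differ by at most $g$, then some hub $z$ has $a(z)\le A^ga(x)$ and $b(z)\le A^gb(y)$.*

While $x\ne y$, proceed as follows. If $a$ does not slide at $x$, move $x$ one level toward $y$. Otherwise, if $b$ does not slide at $y$, move $y$ one level toward $x$. Otherwise, replace the pair by $(x^\to,y^\to)$.

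The two hubs always share a column. A move of either of the first two kinds reduces the level difference, so there are at most $g$ such moves. By (i), each costs a factor of at most $A$. A move of the third kind decreases both values, lowers the higher level, and does not increase the difference. No move raises the higher level, so the procedure ends at a suitable hub.

We now combine these facts. Put
$$g=\lceil\sqrt{mR}\rceil\ge m,\qquad J=(\kappa\Lambda)^m\Lambda^g,\qquad \Theta=J^{\lceil R/g\rceil}.$$
Suppose that no hub satisfies $\max\{a,b\}\le A^g\Theta$. Let $j_a$ and $j_b$ be levels at which $a$ and $b$ attain their minima. We prove by strong induction on $j$ that
$$a_j\le J^{\lceil|j-j_a|/g\rceil},\qquad b_j\le J^{\lceil|j-j_b|/g\rceil}.\tag{5}$$
By symmetry, it is enough to treat $a$ in the inductive step. For $j\le j_a$, use (ii).

For $j>j_a$, put $j'=\max\{j_a,j-g\}$. Let $x$ and $y$ minimize $a$ and $b$ on level $j'$. By induction, $b(y)\le\Theta$. Starting at $x$, follow the valve whenever $a$ slides, and otherwise move up one level. Stop at the first hub $x'$ that has level $j$ or lies in the column of $y$.

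This path uses fewer than $m$ valves. It therefore makes at most $g+m$ upward moves, in at most $m$ runs. By (iii) and the inductive hypothesis,
$$a(x')\le Ja_{j'}\le J^{\lceil(j-j_a)/g\rceil}\le\Theta.$$
The level of $x'$ lies in $[j'-m,j]$, so it is within $g$ of the level of $y$. If $x'$ were in the column of $y$, then (iv) would contradict our supposition. Hence $x'$ has level $j$, which proves (5).

In particular, $a_R,b_R\le\Theta$. Applying (i) along the top row gives $a\le A^m\Theta$ on that entire row. This again contradicts the supposition. Therefore some hub satisfies
$$\max\{a,b\}\le A^g\Theta\le A^g\Lambda^{R+g}(\kappa\Lambda)^{mR/g+m}\le\Lambda^RB^g.$$
Since $g\le2\sqrt{5\chi}\,R$, the choice of $\chi$ finishes the proof. $\square$

**Proof of Theorem 6(1).** Fix $P\in\mathcal P$. Let $f$ have minimum $0$ and maximum $1$, and suppose $\|Pf-f\|_\infty\le\eta$, where $\eta>0$. We bound $\eta$ from below.

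Let $(X_t)$ be the chain with kernel $P$, and let $\sigma$ be the first time $t\ge1$ at which it lies in a hub. From a valve node, it reaches a hub within $n$ steps with probability at least $p_0^n$. Hence, from every node,
$$\mathbf E\sigma\le T_0:=1+np_0^{-n}\le W^{O(1)}.$$
Let $F$ be $f$ or $1-f$. Optional stopping gives
$$\mathbf E_uF(X_\sigma)\le F(u)+\eta T_0.\tag{6}$$
Write $F_*(x)=\min_{u\in x}F(u)$ for a hub $x$. Applying (6) at a zero of $F$ shows that $\min F_*\le\eta T_0$.

Now start the chain at a node $u\in x$ with $F(u)=F_*(x)$. Define the probabilities of the following disjoint events:

- $p_y$: the first step enters the directly linked hub $y$;
- $p_\to$: the first step enters the valve of $x$, and $X_\sigma\in x^\to$;
- $p_\leftarrow$: the first step enters a valve ending at $x$.

Outside these events, $X_\sigma\in x$. Since $F\ge0$, inequality (6) yields
$$\sum_yp_y\big(F_*(y)-F_*(x)\big)+p_\to\big(F_*(x^\to)-F_*(x)\big)\le p_\leftarrow F_*(x)+\eta T_0.$$
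Let $p=\min_yp_y\ge d$. All hubs have size $M$, so (1) gives $p_y/p\in[1,K]$ and $p_\leftarrow/p\le2Kw/M\le\delta$. Put $\eta_1=\eta T_0/(\delta d)$. Dividing by $p$ shows that $(F_*+\eta_1)/(2\eta_1)$ is admissible. Its minimum is at most one.

Apply Lemma 9 to the two choices of $F$, and put $\Xi=2\eta_1K^{(1+\varepsilon/2)R}\ge\eta$. Some hub contains nodes $u,u'$ with $f(u)\le\Xi$ and $f(u')\ge1-\Xi$. Since $u'\in\mathcal N(u)$,
$$d(1-\Xi)\le Pf(u)\le\Xi+\eta\le2\Xi.$$
Thus $\Xi\ge d/3$, that is,
$$\eta\ge\frac{\delta d^2}{6T_0}K^{-(1+\varepsilon/2)R}.$$
Since $R=r+O(\log W)$, Proposition 4(2) gives $T(P)\le(rW)^{O(1)}K^{(1+\varepsilon/2)r}$. For large $r$, the power of $r$ is at most $K^{\varepsilon r/2}$. $\square$

**Proof of Theorem 6(2).**

*Step 1: the operators.* Fix a positive integer $\nu$, depending only on $K$, such that
$$\mu^{1/\nu}\big[1-p_0(1-1/\mu)^2\big]\le1.$$
Put $L=mn/4$, which is a multiple of $n$, and $\tau=2n\nu$. For $t\in\mathbb Z$, put $c_t=t/(2\nu)$. The two groups will be centered at positions $c_t$ and $c_t+2L$. For real $x$, define
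$$h_t(x)=\begin{cases}
\min\{\operatorname{dist}(x,n\mathbb Z),\ \operatorname{dist}(x-c_t,L\mathbb Z)\},&x-c_t\in[0,L]+2L\mathbb Z,\\
\min\{\operatorname{dist}(x-2c_t,n\mathbb Z),\ \operatorname{dist}(x-c_t,L\mathbb Z)\},&\text{otherwise}.
\end{cases}$$
This is a triangular wave that stands still ahead of each center and moves at twice the center's speed behind it.

Both expressions vanish where the cases meet. So $h_t$ is $1$-Lipschitz, with values in $[0,n/2]$. It has period $2L$ in $x$ and period $q=mn\nu=O(r\log W)$ in $t$. Let $Q_t$ be the key-only operator with
$$\psi_t(v)=-\tfrac12(\log K)\min\{h_t(\operatorname{pos}(v)),\ R-\operatorname{lev}(v)\}.$$
The score is zero on the top row and changes by at most $\frac12\log K$ along every edge. Hence $Q_t\in\mathcal P$.

Start a walk in the hub $(0,0)$, with $X_{t+1}\sim Q_t(X_t,\cdot)$. Let $Y_t$ be its position lifted to $\mathbb Z$, with $Y_0=0$, and put $y_t=Y_t-c_t$. Let $\sigma$ be the first time at which $|y_t|\ge L-n$ or $X_t$ lies in a hub of level $r$. We use $Y_t$ only for $t\le\sigma$. Before $\sigma$, the walker and its neighbors have level at most $r$, so the minimum defining their scores equals $h_t$.

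*Step 2: the walker stays near its center.* Put
$$S_t^+=c_t+y_t=Y_t,\qquad S_t^-=c_t-y_t=2c_t-Y_t.$$
Their increments lie in $[-1,2]$. Write $\mathbf E_t$ for expectation given the walk up to time $t$. Let $p_+$ and $p_-$ be the conditional probabilities that the next step increases and decreases $Y_t$.

Fix a sign, and suppose that $t<\sigma$ and $\pm y_t\ge n$. At $Y_t$ and its adjacent positions, the term $\operatorname{dist}(x-c_t,L\mathbb Z)$ is at least $n-1$, so it does not affect $h_t$. Let $k\in[0,n)$ be the residue of $S_t^\pm$ modulo $n$. We claim that
$$\mathbf E_t\,\mu^{S_{t+1}^\pm-S_t^\pm}\le1\qquad\text{if }2\le k\le n/2-1.\tag{7}$$

For the plus sign, $h_t(Y_t+1)=k+1$ and $h_t(Y_t-1)=k-1$. By (3), $p_+\le p_-/K$. The expectation equals $1+(\mu-1)(p_+-p_-/\mu)\le1$.

For the minus sign, these two values of $h_t$ are interchanged. By (2), $p_-\le\mu^2p_+/K=p_+/\mu^2$. The expectation equals
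$$\mu^{1/\nu}\big[1-p_+(1-1/\mu)+p_-(\mu-1)\big]\le\mu^{1/\nu}\big[1-p_0(1-1/\mu)^2\big]\le1.$$
This proves (7).

Put $\zeta=(\mu^{1/(8\nu)}-1)/K$ and $\Gamma=1+\zeta\mu^{n/2-1}$. For large $W$ we have $\Gamma\ge\mu^{n/4}$, and hence $1+\zeta K\le\Gamma^{1/\tau}$. Define
$$\Phi(in+k)=\Gamma^i\min\{1+\zeta\mu^k,\Gamma\}\qquad(i\in\mathbb Z,\ 0\le k<n).$$
This function is nondecreasing on $\mathbb R$, and $\Gamma^{s/n-1}\le\Phi(s)\le\Gamma^{s/n+1}$.

Whenever $t<\sigma$ and $\pm y_t\ge n$, we have
$$\mathbf E_t\Phi(S_{t+1}^\pm)\le(1+\zeta K)\Phi(S_t^\pm).\tag{8}$$
To see this, write $S_t^\pm=in+k$ and distinguish three cases.

- If $k<2$, the current value is at least $\Gamma^i$ and the next is at most $\Gamma^i(1+\zeta\mu^4)$.
- If $2\le k\le n/2-1$, then $S_{t+1}^\pm\in[in,(i+1)n)$. By (7), the expected next value is at most $\Gamma^i(1+\zeta\mu^k)$, which is the current value.
- If $k>n/2-1$, the current value is $\Gamma^{i+1}$ and the next is at most $\Gamma^{i+1}(1+\zeta\mu^2)$.

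Set $Z_t^\pm=\Gamma^{-t/\tau}\Phi(S_t^\pm)$. Since $c_t/n=t/\tau$,
$$\Gamma^{\pm y_t/n-1}\le Z_t^\pm\le\Gamma^{\pm y_t/n+1}.$$
Let $t<\sigma$. If $\pm y_t\ge n$, then (8) gives $\mathbf E_tZ_{t+1}^\pm\le Z_t^\pm$. Otherwise $Z_{t+1}^\pm\le\Gamma^3$. It follows that $\mathbf EZ_{T\wedge\sigma}^\pm\le(T+1)\Gamma^3$ for every integer $T\ge0$. Markov's inequality now gives
$$\mathbf P(\sigma\le T,\ |y_\sigma|\ge L-n)\le2(T+1)\Gamma^{5-m/4}\le2(T+1)W^{-r}.\tag{9}$$
The last step uses $m/4-5\ge\chi r$ and $\Gamma\ge\mu^{n/4}\ge W^{1/\chi}$.

*Step 3: the walker stays low.* Suppose that $\sigma=t$ and $|y_t|<L-n$, so that $X_t$ lies in a hub of level $r$. Let $s<t$ be the last time at which the walker was in a hub of level $0$. Let $U(s,t)$ count its upward steps along direct links between times $s$ and $t$.

Between successive hub visits in this interval, $\operatorname{lev}+Y/n$ changes only when a direct link is used. Indeed, crossing a valve in either direction preserves this sum unless both ends have level $0$, and that case is excluded by the choice of $s$. Since $|y_s|,|y_t|<L$,
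$$U(s,t)\ge r+\frac{Y_t-Y_s}n\ge r-\frac m2+\frac{t-s}\tau.\tag{10}$$

By (1), every step is an upward direct step with conditional probability at most $KM/W$. Put $\theta=W/(KM\tau)$. For large $W$ we have $\theta\ge W^{1-\varepsilon/4}\ge e^2$. For deterministic $s<t$,
$$\mathbf E\,\theta^{U(s,t)}\le(1+1/\tau)^{t-s}\le e^{(t-s)/\tau}.$$
So $U(s,t)$ reaches the right side of (10) with probability at most $\theta^{-(r-m/2)}e^{-(t-s)/\tau}$. Sum over $s<T$ and $t>s$, and use $m/2\le\varepsilon r/4$. This gives
$$\mathbf P(\sigma\le T,\ |y_\sigma|<L-n)\le T\tau\,\theta^{-(r-m/2)}\le T\tau W^{-(1-\varepsilon/2)r}.\tag{11}$$

*Step 4: conclusion.* Let $T$ be the least multiple of $q$ that is at least $W^{(1-\varepsilon)r}$. By (9) and (11), for large $W$ and $r$,
$$\mathbf P(\sigma\le T)\le(q+2)(\tau+2)W^{-\varepsilon r/2}\le1/8.$$
Thus, with probability at least $7/8$, the position of $X_T$ is at distance less than $L$ from $c_T$, on a circle of length $4L$.

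Rotation by $m/2$ columns preserves every $Q_t$. A walk started in $(0,m/2)$ therefore satisfies the same statement with center $c_T+2L$. The two arcs are disjoint, so $C(Q_0\cdots Q_{T-1})\ge3/4$.

Finally, put $P^{(l)}=Q_{-l}$. Since $q$ divides $T$, we have $P^{(T)}\cdots P^{(1)}=Q_0\cdots Q_{T-1}$. The depth of this sequence exceeds $T$. $\square$

**Proof of Corollary 7.** The upper bounds follow from Theorem 5.

For the lower bound in (1), fix $\varepsilon$, take $W=\lfloor\Delta/3\rfloor\ge c_0$ in Theorem 6, and let $r\to\infty$. Since $N$ grows polynomially in $r$,
$$\alpha_K(\Delta)\ge\frac{1-\varepsilon}{1+\varepsilon}\log_K\lfloor\Delta/3\rfloor.$$
As $\varepsilon$ is arbitrary, this proves (1).

For (2), take $\varepsilon=1/2$ and $r=\lceil10\log W\rceil$. For large $W$ we have $W\le N\le W^2$ and $T_{\rm con}\le W^{O(1)}$. The periodic sequence has depth at least $W^{5\log W}\ge W^{\log W}N^{\log N}$.

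It remains to treat the rates. By Proposition 4(1), $T_{\rm con}$ and $1/\gamma_{\rm con}$ agree up to a polynomial factor in $N$. Submultiplicativity gives $1-\gamma_{\rm inc}\le2^{-1/T_{\rm inc}}$, so $1/\gamma_{\rm inc}\le2T_{\rm inc}$. If $Q$ is the product over one period of the sequence in Theorem 6, then $1-\gamma_{\rm inc}\ge\lambda_*(Q)^{1/q}\ge\lambda_*(Q)$. Hence
$$\frac1{\gamma_{\rm inc}}\ge\frac{T(Q)}{2N\log(4N)}\ge\frac{W^{(1-\varepsilon)r}}{2qN\log(4N)}.$$
These polynomial losses affect neither conclusion. $\square$

**Proof of Theorem 8.** The matrix $Q=P^{(q)}\cdots P^{(1)}$ is irreducible, and its diagonal entries are at least $d^q$. Let $f_0$ have minimum $0$ and maximum $1$, and suppose $\|Qf_0-f_0\|_\infty\le\eta$, where $\eta>0$. Put $f_j=P^{(j)}f_{j-1}$, and define pointwise
$$a=\min_{0\le j<q}f_j,\qquad b=\min_{0\le j<q}(1-f_j).$$
The self-loops give $a\ge d^qf_0$ and $b\ge d^q(1-f_0)$. Hence $S_a=\{a<d^q/2\}$ and $S_b=\{b<d^q/2\}$ are disjoint.

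Since $f_q\le f_0+\eta$, each node $u$ has an index $j\in\{1,\dots,q\}$ with $f_j(u)\le a(u)+\eta$. Since $a\le f_{j-1}$, this index satisfies $(P^{(j)}a)(u)\le a(u)+\eta$. The same argument applies to $b$. Choosing rows accordingly gives a single $P\in\mathcal P$ with $Pa\le a+\eta$ on $S_a$ and $Pb\le b+\eta$ on $S_b$.

By optional stopping, the $P$-walk from a zero of $a$ leaves $S_a$ by time $t$ with probability at most $2t\eta/d^q$. The same holds for $b$. Thus $C(P^t)>1/2$ whenever $t<d^q/(8\eta)$, and so $\eta\ge d^q/(8T_{\rm con})$. Proposition 4(2) gives
$$T(Q)\le8N^2\log(4N)\,d^{-2q}\,T_{\rm con}.$$
The depth of the sequence is at most $qT(Q)$. $\square$
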